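\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Sub-Linear Radius Selection in Density-Based Clustering and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Nir, Tenenbaum and Shamir tune DBSCAN by choosing the radius that maximizes the number of clusters $k(\eps)$, and ask for a sub-linear estimator of this radius. We determine how many of the $N$ data points such an estimator must read. In Euclidean space of fixed dimension $D\ge3$, finding a radius whose cluster count is within $\Delta$ of the maximum takes
\[
\Theta\big(\min\{N,\ N^2/(\Delta\log N)\}\big)
\]
points in the worst case, for every $MinPts\ge2$ and $1\le\Delta\le cN/MinPts$, where $c>0$ is an absolute constant. For $O(\log N)$-bit coordinates and $\Delta$ at least a large multiple of $N/\log N$, this is also the optimal running time. The upper bound needs no assumption on the data distribution: one random sub-sample estimates the curve $k(\eps)$ of the full dataset at all radii together. The lower bound, which uses datasets with repeated points, holds even when the curve is exactly unimodal. In general metric spaces, for fixed $MinPts$ and $\Delta$ a small constant fraction of $N$, the answer is $\Theta(N/\log(2N/\kappa))$, where $7\le\kappa\le N$ is a known bound on a hubness parameter of the data.
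\end{abstract}

\section{Introduction}

DBSCAN~\cite{ester} has two parameters, a radius $\eps$ and a density threshold $MinPts$, and the radius is the harder one to choose. Nir, Tenenbaum and Shamir~\cite{nir} observed that the number of clusters $k(\eps)$ is nearly unimodal on many datasets, and that its mode $\eps^*$ gives good clusterings. They locate the mode by ternary search. Each step of the search runs DBSCAN, so they also propose a heuristic that searches on a sub-sample. The first open problem on their list is a sub-linear estimator for $\eps^*$.

The obstacle is that a sub-sample has a different curve from the full data. At the mode the clusters can be very small: the face dataset in~\cite{nir} has about eight points per cluster. A vanishing fraction of such a dataset misses most clusters altogether, and keeps a single point of most of the others. DBSCAN on the sub-sample, at radius $\eps^*$, then reports almost only noise.

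Our starting point is that the sub-sample still carries the information. We count small configurations in it with signed weights, chosen so that fragments of larger clusters cancel in expectation. The result estimates $k(\eps)$ for the \emph{full} dataset, at all radii at once. In fixed dimension, a $(1-\delta)$-approximate mode is found from a fraction
\[
O\Big(\frac{N/k^*}{\delta\log N}\Big)
\]
of the data, where $k^*=k(\eps^*)$. We then show that this fraction is necessary in dimension three and above. For small fixed $\delta$, a sub-linear estimator with a worst-case guarantee therefore exists exactly when the number $N/k^*$ of data points per cluster is $o(\log N)$. A promise of unimodality does not change this.

The contributions of this study are as follows.
\begin{itemize}
\item An extrapolation theorem for the whole curve $k(\eps)$, in any metric space. The geometry enters through a hubness parameter $\kappa$, which is at most $3^D$ in dimension $D$ (Theorems~\ref{thm:curve} and~\ref{thm:reads}).
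\item An algorithm that finds a radius with $k(\eps)\ge k^*-\Delta$ in expected time $O(N^2/(\Delta\log N))$. It applies in fixed Euclidean dimension, with $O(\log N)$-bit coordinates and $\Delta$ at least a large multiple of $N/\log N$ (Theorem~\ref{thm:time}).
\item Lower bounds on datasets with exactly unimodal curves. They match the dependence on $\kappa$ for fixed $MinPts$ and small fixed $\Delta/N$ (Theorem~\ref{thm:hub}). In $\R^3$ they match the dependence on $N$ and $\Delta\le cN/MinPts$, for every $MinPts\ge2$ (Theorem~\ref{thm:main}).
\end{itemize}
These are worst-case asymptotic results with large constants. We make no claim about practical speed.

\section{Related work}

OPTICS~\cite{ankerst} and HDBSCAN~\cite{campello} represent density-based clusterings at all radii, and so give the exact curve $k(\eps)$. DBSCAN++~\cite{jang} computes densities at a subset of the points. All three read the entire dataset. The theory in~\cite{nir} concerns uniformly distributed data, and its sub-sampling estimator comes without a guarantee.

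\textbf{Sub-Linear Component Counting:}
Chazelle, Rubinfeld and Trevisan~\cite{crt} estimate the number of components of a graph by exploring it from random vertices and ignoring large components. We use the same truncation. Peng, Sohler and Xu~\cite{peng} develop this approach for single-linkage costs, and Driemel et al.~\cite{driemel} treat point sets with a range-counting oracle. These algorithms are given adjacency lists or a spatial index. We are given an unordered array, in which finding the neighbors of even one point takes a full scan.

\textbf{Estimating the Unseen:}
The sample size $N/\log N$ is familiar from support size and distinct elements~\cite{valiant,wuyang}. Jana, Polyanskiy and Wu~\cite{jana} estimate the whole profile of class sizes in a population from a fraction $\alpha$ of it, with error of order $1/(\alpha\log N)$. In our terms these results cover one radius, at which the neighborhood graph is a disjoint union of cliques.

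The closest work is by Klusowski and Wu~\cite{kw}, who estimate the number of components of a \emph{chordal} graph from a vertex sample, under a bound on the degrees. They identify high degrees and long induced cycles as the obstacles in general graphs. Neighborhood graphs have both, already in the plane. DBSCAN adds two more difficulties: the sample does not show which points are core points, and the radius is selected from the same sample.

\textbf{Techniques:}
Our weights use the random truncation of Orlitsky, Suresh and Wu~\cite{osw}, with a shift that forces rapid decay. We analyze them in the complex half-plane used in~\cite{psw,jana}. The function in our appendix is a variant of the extremal function there. Our count of configurations is a multi-scale version of the usual count of connected sets by size and boundary~\cite{fomin}, and Lemma~\ref{lem:geo}(a) is in the spirit of Stone's lemma~\cite{stone}. The lower bounds use the star obstruction of~\cite{kw}, the standard encoding of parity by one cycle versus two (see~\cite{durr}), and approximate degree bounds of Paturi~\cite{paturi} and Sherstov~\cite{sherstov}. The truncated expansion in Lemma~\ref{lem:amp} was suggested by Sherstov's proof.

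\section{Preliminaries}

We write $m=MinPts\ge2$.

\begin{definition}[Dataset]
A dataset $X$ is an array of $N\ge m$ points of a metric space with distance $d$. Entries may coincide, and are then counted separately. For $U\subseteq X$ and $\eps\ge0$, let $N_\eps(U)$ be the set of points of $X$ within distance $\eps$ of some point of $U$.
\end{definition}

\begin{definition}[Cluster]
A point $x$ is a core point at radius $\eps$ if $|N_\eps(x)|\ge m$. A cluster is a connected component of the graph that joins core points at distance at most $\eps$. A point is noise if no core point is within distance $\eps$ of it. Let $k(\eps)$ be the number of clusters, and let $k^*=k(\eps^*)$ be its maximum.
\end{definition}
We identify a cluster with its core points, since border points do not affect the count. Radius $0$ is equivalent to any sufficiently small positive radius.

\begin{definition}[Approximate Mode]
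A radius $\eps$ is a $\Delta$-mode if $k(\eps)\ge k^*-\Delta$.
\end{definition}
An algorithm knows $N$ and $m$, and may choose entries adaptively and at random. \emph{Reading} an entry reveals the point, and hence its distances to all points read before. An \emph{$\alpha$-sample} contains each entry independently with probability $\alpha$.

\begin{definition}[Hubness]
The hubness of $X$ is the largest size of a set $U\subseteq X$ for which some $y\in X$ satisfies $d(x,y)<d(x,x')$ for all distinct $x,x'\in U$.
\end{definition}
This is a worst-case version of the hubness studied in~\cite{hubs}. It puts no bound on the size of a neighborhood. Throughout, $\kappa\le N$ is an upper bound on the hubness. We put $\Gamma=m^2$ in a general metric space, and $\Gamma=\min\{m^2,5^D\}$ in a normed space of dimension $D$.

\begin{lemma}\label{lem:geo}
\textup{(a)} For $S\subseteq X$, $y\in X$ and $t\ge1$, at most $2\kappa t$ points $x\in S$ satisfy $|N_{d(x,y)}(x)\cap S|\le t$.

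\noindent\textup{(b)} At every radius, the clusters $C$ satisfy $\sum_C|N_\eps(N_\eps(C))|\le\Gamma N$.

\noindent\textup{(c)} In a normed space of dimension $D$, the hubness is at most $3^D$.
\end{lemma}
\begin{proof}
(a) Among these points, draw an arc from $x$ to $x'\ne x$ when $d(x,x')\le d(x,y)$. Out-degrees are at most $t-1$. By Tur\'an's theorem, some independent set contains at least a fraction $1/(2t)$ of the points. By definition it has at most $\kappa$ elements.

(b) The set $N_\eps(N_\eps(C))$ is covered by $C$ and the neighborhoods of the non-core points of $N_\eps(C)$. A non-core point has fewer than $m$ neighbors, and so is adjacent to fewer than $m$ clusters. This gives $m^2N$. In a normed space we may assume $\eps>0$. Fix $y$, and choose a point within $2\eps$ of $y$ from every cluster that has one. These points are more than $\eps$ apart, so comparing volumes shows that there are at most $5^D$.

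(c) Let $y=0$ and $|U|\ge2$, so that $0\notin U$. Take $x,x'\in U$ and scale so that $\|x\|\le\|x'\|=1$. The convex function $t\mapsto\|tx-x'\|$ equals $1$ at $t=0$ and exceeds $1$ at $t=1$. It therefore exceeds $1$ at $t=1/\|x\|$. So the unit vectors $x/\|x\|$ are more than $1$ apart, and comparing volumes gives $3^D$.\qed
\end{proof}

\section{The Extrapolation Property}\label{sec:prop}

To certify a cluster, one must list its core points, their neighbors, and the neighbors of those. One must then check that nothing was left out. We treat these two steps separately.

Fix $0<\Delta\le N$ and put $L=\lceil4\Gamma N/\Delta\rceil\ge4$. A \emph{triple} is $\pi=(C,B,T)$ with $\emptyset\ne C\subseteq B\subseteq T\subseteq X$ and $|T|\le L$. It is a \emph{pattern at radius $\eps$} if
\begin{itemize}
\item $C$ is a cluster when DBSCAN is run on $T$ alone, and
\item $B=N_\eps(C)\cap T$ and $T\subseteq N_\eps(B)$.
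\end{itemize}
This depends only on distances within $T$. The set $B$ of a pattern is connected by steps of length at most $\eps$. For $S\subseteq X$, the number of neighbors in $S$ that were left out is
\[
z_S(\pi,\eps)=|(N_\eps(B)\cap S)\setminus T|.
\]

If $z_X(\pi,\eps)=0$, every point of $B$ has its whole neighborhood in $T$, so it has the same core status in $T$ as in $X$. Hence $C$ is a cluster of $X$, with $B=N_\eps(C)$ and $T=N_\eps(B)$. Conversely, every cluster with $|N_\eps(N_\eps(C))|\le L$ gives exactly one such pattern. By Lemma~\ref{lem:geo}(b),
\begin{equation}\label{eq:trunc}
0\le k(\eps)-\#\{\text{patterns $\pi$ at radius $\eps$ with }z_X(\pi,\eps)=0\}\le\Gamma N/L\le\Delta/4.
\end{equation}

A sample cannot test whether $z_X=0$. We replace this test by the weight
\begin{equation}\label{eq:f}
f(j)=\sum_{i=0}^j\binom ji\Big(-\frac1\alpha\Big)^i\,
\Pr[\mathrm{Poisson}(24L)\ge4L+3+i],
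\end{equation}
and define, for an $\alpha$-sample $S$,
\begin{equation}\label{eq:est}
\hat k(\eps)=\sum_{\substack{\pi\text{ a pattern at radius }\eps\\ T\subseteq S}}\alpha^{-|T|}f\big(z_S(\pi,\eps)\big).
\end{equation}

\begin{theorem}\label{thm:curve}
Let $X$ have hubness at most $\kappa<N$, and let $\frac{200L}{\ln(N/\kappa)}\le\alpha\le\frac12$. Then
\[
\Pr\Big[\sup_{\eps\ge0}|\hat k(\eps)-k(\eps)|>\Delta\Big]\le\sqrt{\kappa/N}\le e^{-200L}.
\]
\end{theorem}

\subsection{Theoretical Analysis}

A dense region contains a great many patterns that are not clusters, so it is not enough that each has small expected weight. Lemma~\ref{lem:count} shows that the number of patterns grows only polynomially in the number of omitted neighbors, even over all radii together. Lemma~\ref{lem:kernel} shows that the weights decay faster than this.

For a triple $\pi$ with $T\subseteq S$, let $I_S(\pi,j)$ be the set of radii at which $\pi$ is a pattern and $z_S(\pi,\eps)=j$. Let it be empty if $T\not\subseteq S$. The pattern property changes only at distances within $T$, and $z_S$ is non-decreasing in $\eps$. So $I_S(\pi,j)$ is a union of at most $L^2$ maximal intervals $[a,b)$, with $b\le\infty$. Put
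\[
\nu_j=4^L\binom{j+L}{L},\qquad
\mu_j=(L+j+1)(\nu_j+\nu_{j+1}),\qquad
\omega_j=\binom{j+2L}{2L}.
\]
Since $\nu_{j+1}\le(L+1)\nu_j$ and $(L+j+1)\binom{j+L}L=(L+1)\binom{j+L+1}{L+1}$, we have
\begin{equation}\label{eq:compare}
\nu_j\le4^L\omega_j,\qquad \mu_j\le(L+1)(L+2)4^L\omega_j.
\end{equation}

\begin{lemma}\label{lem:count}
Let $S\subseteq X$ and $j\ge0$.

\noindent\textup{(a)} For each $x\in S$, at most $\nu_j$ triples have $x\in B$ and $I_S(\pi,j)\ne\emptyset$.

\noindent\textup{(b)} For $y\in S$, let $c_j(y)$ count the triples with $I_S(\pi,j)\ne I_{S\setminus\{y\}}(\pi,j)$. Then $c_j(y)\le2\kappa\mu_j$ and $\sum_{y\in S}c_j(y)\le N\mu_j$.
\end{lemma}
\begin{proof}
(a) We encode a triple by a word. Start at $x$. At each later step, visit the unvisited point of $S$ nearest to the visited part of $B$, breaking ties by index. For each visited point, record whether it is in $C$, in $B\setminus C$, in $T\setminus B$, or outside $T$. Stop after $|T|+j$ points.

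Take any $\eps\in I_S(\pi,j)$. The set $B$ is connected at this radius. So while $N_\eps(B)\cap S$ has an unvisited point, it has one within $\eps$ of the visited part of $B$. The procedure therefore visits exactly the $|T|+j$ points of $N_\eps(B)\cap S$. It can be replayed from $x$ and the word, without knowing $\eps$, so the word determines the triple. The number of words is at most $\sum_{t\le L}3^t\binom{t+j}j\le\nu_j$.

(b) Suppose the two sets differ at $\eps$. Then $\pi$ is a pattern at radius $\eps$, with $T\subseteq S$, $y\in N_\eps(B)$ and $z_S(\pi,\eps)\in\{j,j+1\}$. In particular $|N_\eps(B)\cap S|\le L+j+1$. Some $x\in B$ is within $\eps$ of $y$. By Lemma~\ref{lem:geo}(a) there are at most $2\kappa(L+j+1)$ choices of $x$, and by part~(a) each gives at most $\nu_j+\nu_{j+1}$ triples.

For the sum, at most $N(\nu_j+\nu_{j+1})$ triples occur at all. For one triple, the sets $N_\eps(B)\cap S$ are nested. Those of size at most $L+j+1$ therefore contain at most $L+j+1$ points $y$ in total.\qed
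\end{proof}

\begin{lemma}\label{lem:kernel}
Let $\alpha\le1/2$ and $\bar f(z)=\E f(\Bin(z,\alpha))$. Then
\[
\sum_{j\ge0}\omega_j|f(j)|\le e^{24L/\alpha},\qquad
\sum_{z\ge0}\omega_z\,|\bar f(z)-\mathbf 1_{z=0}|\le8\cdot16^Le^{-6L}.
\]
\end{lemma}
\begin{proof}
Let $W(u)=e^{24L(u-1)}u^{-4L-3}/(u-1)$, and write $\int_a$ for $\frac1{2\pi\mathrm i}$ times the upward integral along $\re u=a$. For $a>1$, expand $1/(u-1)=\sum_{n\ge1}u^{-n}$ and use $\int_ae^{\ell u}u^{-n-1}du=\ell^n/n!$. This shows that the probability in~\eqref{eq:f} equals $\int_au^{-i}W(u)\,du$. By the binomial theorem,
\[
f(j)=\int_{1/\alpha}\Big(1-\frac1{\alpha u}\Big)^jW(u)\,du,\qquad
\bar f(z)=\int_{1/\alpha}\Big(1-\frac1u\Big)^zW(u)\,du.
\]
If $\re v=a>1/2$, then $|1-1/v|^2=1-(2a-1)/|v|^2$. Hence
\begin{equation}\label{eq:sum}
\sum_j\omega_j|1-1/v|^j=(1-|1-1/v|)^{-2L-1}\le\Big(\frac{2|v|^2}{2a-1}\Big)^{2L+1}.
\end{equation}
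Take $v=\alpha u$, so that $a=1$ and $2|v|^2\le|u|^2$. With $u=1/\alpha+\mathrm iy$, the first sum is at most
\[
\frac{e^{24L/\alpha}}{2\pi}\int_\R\frac{dy}{|u|\,|u-1|}\le\frac{e^{24L/\alpha}}{2\pi}\int_\R\frac{dy}{1+y^2}\le e^{24L/\alpha}.
\]

For $\bar f$, move the line of integration to $\re u=3/4$. The integrand decays uniformly in the strip between the lines. It has no pole there if $z\ge1$, and has one pole, of residue $1$, if $z=0$. Thus
$\bar f(z)-\mathbf 1_{z=0}=\int_{3/4}(1-1/u)^zW(u)\,du$.
By~\eqref{eq:sum} with $v=u$, the second sum is at most
\[
\frac{4^{2L+1}e^{-6L}}{2\pi}\int_\R\frac{dy}{1/16+y^2}=8\cdot16^Le^{-6L}.
\]
This proves both bounds.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:curve}]
\emph{Bias.} For a fixed pattern, the event $T\subseteq S$ has probability $\alpha^{|T|}$ and is independent of $z_S\sim\Bin(z_X,\alpha)$. So $\E\hat k(\eps)$ is the sum of $\bar f(z_X(\pi,\eps))$ over all patterns at radius $\eps$. By Lemma~\ref{lem:count}(a) with $S=X$, at most $N\nu_z$ of them have $z_X=z$. Now~\eqref{eq:trunc}, \eqref{eq:compare} and Lemma~\ref{lem:kernel} give
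\[
|\E\hat k(\eps)-k(\eps)|\le\Delta/4+8N(64/e^6)^L\le\Delta/4+N/L\le\Delta/2.
\]

\emph{Variance.} Write each maximal interval of $I_S(\pi,j)$ as $\mathbf 1_{[a,b)}(\eps)=\mathbf 1_{a\le\eps}-\mathbf 1_{b\le\eps}$, and split $f$ into its positive and negative parts $f^\pm$. Then $\hat k$ is a signed sum of four non-decreasing functions, each of the form
\[
\Phi_S(\eps)=\sum_{\pi,j}\alpha^{-|T|}f^\pm(j)\cdot\#\{\text{left (or right) endpoints of $I_S(\pi,j)$ in $[0,\eps]$}\}.
\]
Let $H=e^{27L/\alpha}$. We have $\alpha^{-L}\le e^{L/\alpha}$ and $L^2(L+1)(L+2)4^L\le e^{4L}\le e^{2L/\alpha}$. So~\eqref{eq:compare} and Lemma~\ref{lem:kernel} give
\begin{equation}\label{eq:H}
L^2\alpha^{-L}\sum_j\mu_j|f(j)|\le H.
\end{equation}
By Lemma~\ref{lem:count}, for every $S$ and at every radius,
\[
0\le\Phi_S\le NH,\qquad|\Phi_S-\Phi_{S\setminus\{y\}}|\le2\kappa H,\qquad\sum_{y\in S}|\Phi_S-\Phi_{S\setminus\{y\}}|\le NH.
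\]
The Efron--Stein inequality yields
\[
\operatorname{Var}\Phi_S(\eps)\le\E\sum_{y\in S}\big(\Phi_S(\eps)-\Phi_{S\setminus\{y\}}(\eps)\big)^2\le2\kappa NH^2.
\]

\emph{All radii together.} It suffices to consider the finitely many distances in $X$, including $0$. Let $\lambda=\Delta/16$ and group these radii by the value of $\lfloor\E\Phi_S(\eps)/\lambda\rfloor$. There are at most $2NH/\lambda$ groups. If $\Phi_S$ is within $\lambda$ of its mean at the first and last radius of each group, then by monotonicity it is within $2\lambda$ of its mean everywhere. If this holds for all four functions, then $\sup|\hat k-\E\hat k|\le\Delta/2$. By Chebyshev's inequality and $N/\lambda\le4L$, it fails with probability at most
\[
4\cdot\frac{4NH}\lambda\cdot\frac{2\kappa NH^2}{\lambda^2}
\le2048L^3H^3\frac\kappa N\le e^{84L/\alpha}\frac\kappa N\le\sqrt{\frac\kappa N}.
\]
Finally, the hypothesis on $\alpha$ implies $\ln(N/\kappa)\ge400L$.\qed
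\end{proof}

\section{Method}

We select the radius by maximizing $\hat k$. Section~\ref{sec:reads} counts the points read, in any metric space. Section~\ref{sec:time} makes the running time sub-linear as well, in fixed dimension.

\subsection{Extrapolated Search}\label{sec:reads}

\begin{theorem}\label{thm:reads}
Given a bound $\kappa$ on the hubness, one can find a $\Delta$-mode with probability at least $0.99$ by reading
\[
O\Big(\min\Big\{N,\ \frac{\Gamma N^2}{\Delta\ln(2N/\kappa)}\Big\}\Big)
\]
points. For $0<\delta<1$, the same holds with $\Delta=\delta k^*$, without knowledge of $k^*$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:curve} with $\Delta/2$ and the smallest allowed $\alpha$, and return a maximizer of $\hat k$. By the Chernoff bound, $|S|\le2\alpha N$ except with probability $e^{-\alpha N/3}$. If no $\alpha\le1/2$ is allowed, read all the data. In that case the stated bound is of order $N$.

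For the second claim, estimate the curve with accuracies $\Delta_i=N/2^i$ for $i=1,2,\dots$. Stop when $\max\hat k\ge(2/\delta+1)\Delta_i$, or solve the problem exactly once all the data must be read. The failure probabilities of the rounds sum to less than $0.01$. If the test succeeds, then $k^*\ge2\Delta_i/\delta$, so a maximizer of $\hat k$ is a $\delta k^*$-mode. The test must succeed once $\Delta_i\le\delta k^*/4$. The sample sizes grow geometrically, so their sum has the order of the last one.\qed
\end{proof}

\subsection{Extrapolated Search in Sub-Linear Time}\label{sec:time}

The sample is smaller than the data only by a logarithmic factor, so even a comparison sort of it would cost $\Omega(N)$. We also cannot afford to try every distance in it. Algorithm~\ref{alg:main} sorts the sample once by radix sort, and takes its candidate radii from a second sample of size about $\sqrt N$.

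We use a word RAM with $O(\log N)$-bit words and unit-cost random draws, so that an $\alpha$-sample can be drawn by geometric skips in expected time $O(\alpha N)$. The \emph{Z-order} sorts integer points by their interleaved coordinate bits. Every dyadic cube is then a contiguous range. Below, $c_D$ is a sufficiently large constant that depends only on $D$.

\begin{algorithm}[ht]
\caption{ExtrapolatedSearch$(X,m,\Delta)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $S\gets$ an $\alpha$-sample with $\alpha=c_DL/\ln N$, sorted in Z-order
\STATE $S'\gets$ an independent $\alpha'$-sample with $\alpha'=c_D\sqrt{m/\Delta}$
\STATE $\mathcal R\gets\{0\}\cup\{$distances from each point of $S'$ to its $m-1$ nearest others in $S'\}$
\FOR{$\eps\in\mathcal R$}
\STATE $\tilde k(\eps)\gets|S|\cdot{}$the mean of the scores~\eqref{eq:score} at $O(L^2H^2\ln N)$ random points of $S$
\ENDFOR
\RETURN a radius in $\mathcal R$ that maximizes $\tilde k$
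\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:time}
For every $D$ there is $C_D$ such that the following holds. Let $X$ be a dataset in Euclidean $\R^D$ with $O(\log N)$-bit integer coordinates, and let $C_DN/\ln N\le\Delta\le N$. For every $m\ge2$, a $\Delta$-mode can be found with probability at least $0.9$ in expected time $O_D(N^2/(\Delta\ln N))$.
\end{theorem}
\begin{proof}
We show that Algorithm~\ref{alg:main} returns a $7\Delta$-mode, and then rescale $\Delta$. Constants may depend on $D$. For large $C_D$, the hypothesis makes $N$ large and gives $\alpha\le1/2$, so Theorem~\ref{thm:curve} applies with $\kappa=3^D$. If $k^*\le\Delta$, any answer is correct. Lemma~\ref{lem:geo}(b) gives $k^*\le5^DN/m$, so we may answer at once unless $m\le5^DN/\Delta=O(\log N)$.

\emph{Candidates.} Let $r(x)$ be the smallest radius at which $x$ is a core point. Assume $k^*>\Delta$. Among the points with $r(x)\le\eps^*$, let $U$ consist of $\lceil\Delta\rceil$ with the largest values of $r$. Fix $x\in U$. Every cluster at radius $\eps^*$ contains either a cluster at radius $r(x)$ or a point that becomes core in $(r(x),\eps^*]$. There are fewer than $\Delta$ such points, so $r(x)$ is a $\Delta$-mode. Since $0\in\mathcal R$, we may assume $r>0$ on $U$.

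For each $x\in U$, choose a partner at distance exactly $r(x)$. Fewer than $m$ points are strictly closer to $x$, counting $x$ itself. So $r(x)\in\mathcal R$ whenever $S'$ contains both $x$ and its partner.

A point $y$ is the partner of at most $2m3^D$ points. To see this, repeat the proof of Lemma~\ref{lem:geo}(a), drawing an arc when $d(x,x')<r(x)$. Points of an independent set subtend angles of at least $60^\circ$ at $y$, so there are at most $3^D$ of them. Hence there are $\Omega(\Delta/m)$ disjoint pairs of partners. Each lies in $S'$ independently with probability $c_D^2m/\Delta$. So $\mathcal R$ contains a $\Delta$-mode with probability at least $0.99$.

\emph{Scores.} Let $J=\lceil2Le^{28/\alpha}\rceil$. We have $\omega_j\ge(j/2L)^L\binom{j+L}L$. By Lemmas~\ref{lem:count}(a) and~\ref{lem:kernel}, the terms of~\eqref{eq:est} with $z_S>J$ have total absolute value at most
\[
N\alpha^{-L}4^L(2L/J)^Le^{24L/\alpha}\le Ne^{-2L/\alpha}\le\Delta.
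\]
The other terms sum to $\sum_{x\in S}s(x)$, where
\begin{equation}\label{eq:score}
s(x)=\sum_{\substack{\pi\text{ a pattern at radius }\eps\\ x\in B,\ T\subseteq S,\ z_S(\pi,\eps)\le J}}\frac{\alpha^{-|T|}f(z_S(\pi,\eps))}{|B|}.
\end{equation}
By~\eqref{eq:H}, $|s(x)|\le H$. Also $\Delta/|S|\ge1/L$. By Hoeffding's inequality, line~5 estimates the sum within $\Delta$, except with probability $N^{-3}$ per radius. With probability at least $0.99$ we thus have $|\tilde k-k|\le3\Delta$ on all of $\mathcal R$. If $\mathcal R$ also contains a $\Delta$-mode, the output is a $7\Delta$-mode.

\emph{Runtime analysis.} Bits can be interleaved by table lookup, and radix sort in base about $\sqrt N$ takes $O(1)$ passes. So line~1 takes expected time $O(\alpha N)$. In fixed dimension, the $m$ nearest neighbors of each of $n$ points can be found in time $O(n\log n+mn)$~\cite{ck}. Lines~2 and~3 therefore take expected time $\sqrt N(\log N)^{O(1)}$, which also bounds $\E|\mathcal R|$. The values $f(0),\dots,f(J)$ are tabulated to accuracy $N^{-2}$ in time polynomial in $J$ and $\log N$. The rounding error is negligible.

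To compute $s(x)$, use the largest dyadic cubes of side at most $\max\{1,\eps/\sqrt D\}$. Integer points in one such half-open cube are within $\eps$ of each other. The sample points in a cube are located by binary search. If the cube of $x$ contains more than $L+J$ of them, then $s(x)=0$. Otherwise, list the sample points in the $O(L^D)$ cubes within distance $L\eps$ of $x$. The list contains $N_\eps(B)\cap S$ for every pattern in~\eqref{eq:score}.

Each sample point is listed by $O(L^D(L+J))$ points $x$, so this also bounds the expected length of the list for a random $x$. On the list, replay the words of Lemma~\ref{lem:count}(a) with $j\le J$, and test the resulting triples. There are at most $(J+1)\nu_J=e^{O(L/\alpha)}$ words. One execution of line~5 thus takes expected time $e^{O(L/\alpha)}(\log N)^{O(1)}$, which is $O(N^{1/4})$ for large $c_D$. The whole loop takes $N^{3/4}(\log N)^{O(1)}=O(\alpha N)$.\qed
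\end{proof}

\section{Evaluation}

We evaluate the method against all possible algorithms, by proving lower bounds. Table~\ref{tab:bounds} lists the cases in which the bounds match. Every hard instance has a unimodal curve, that is, one that is non-decreasing and then non-increasing.

\begin{table}[ht]
\caption{Worst-case number of points read to find a $\Delta$-mode, for $1\le\Delta\le cN/m$. The upper bounds are from Theorem~\ref{thm:reads}.}\label{tab:bounds}
\centering
\begin{tabular}{l@{\quad}l@{\quad}l}
\toprule
Data & Held fixed & Points read\\
\midrule
Hubness at most $\kappa$, $7\le\kappa\le N$ & $m$, $\Delta/N$ & $\Theta(N/\log(2N/\kappa))$\\
Euclidean $\R^D$, $D\ge1$ & $D$, $\Delta/N$ & $\Theta(N/\log N)$\\
Euclidean $\R^D$, $D\ge3$ & $D$ & $\Theta(\min\{N,N^2/(\Delta\log N)\})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Hiding the Mode}

The hard datasets consist of many small gadgets. The positions in a gadget are known to the algorithm. Only the number of points at some of them is hidden.

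\begin{definition}[Gadget]
Fix a constant $A\ge1$, and let $h\ge2$, $q\ge1$ and $\sigma\ge hm$ be integers. An $(h,q)$-gadget of size $\sigma$ has at most $Aqh$ sites in Euclidean space. For some $\rho\in(1,2]$, any two sites are at distance $1$ or at least $\rho$. At most $Aq$ sites are variable, and the vector $n$ lists their numbers of points, with total $|n|$. There is at least one other site, and each other site holds a fixed positive number of points. There are two distributions $P_+,P_-$ for $n$. With $Y$ the number of clusters at radius $1$, we require:
\begin{enumerate}
\item For every $n$, there is no noise at radius $1$.
\item On the supports of $P_\pm$, there are at most $\sigma$ points in total and at most $m-1$ per site, $Y\le h$, and there is exactly one cluster at radius $\rho$. Moreover $|n|\in\{n_0,n_0+1\}$ for a fixed integer $0\le n_0\le Aq-1$.
\item $P_+$ and $P_-$ have the same moments of total degree less than $q$, while $\E_+Y-\E_-Y\ge h/6$.
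\end{enumerate}
\end{definition}

Let $\mathcal T_\alpha Q$ be the law of the numbers of sampled points at the variable sites, when $n\sim Q$ and an $\alpha$-sample is taken. Matching $q$ moments bounds the distance between $\mathcal T_\alpha P_+$ and $\mathcal T_\alpha P_-$ by $O(\alpha)^q$. This is far too weak for us. The next lemma, proved in the appendix, improves it to $e^{-\Omega(q/\alpha)}$ by a rare modification.

\begin{lemma}\label{lem:amp}
For $A\ge1$ and $0<\eta<1$ there are $c_1,C_1>0$ such that every $(h,q)$-gadget has distributions $Q_\pm=(1-\gamma)P_\pm+\gamma R_\pm$, with $R_\pm$ probability distributions and $0\le\gamma\le\eta2^{-q}$, for which:
\begin{enumerate}
\item $|n|$ has the same mean under $Q_+$ and $Q_-$, and $\E(|n|-n_0)^2\le C_1$ under both.
\item For $\alpha\le c_1$, the total variation distance between $\mathcal T_\alpha Q_+$ and $\mathcal T_\alpha Q_-$ is at most $e^{-c_1q/\alpha}$.
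\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:red}
There is $c_A\in(0,1)$ such that the following holds. Take an $(h,q)$-gadget of size $\sigma$ in $\R^D$, and integers $M\ge10^6$ and $K\ge0$ with $M\sigma\le c_AN$ and $Km\le N/4$. Then there is a family of $N$-point datasets in $\R^D$, with unimodal curves and $K+M\le k^*\le K+2Mh$, on which finding an $(Mh/20)$-mode with probability $2/3$ requires reading $c_AN\min\{1,q/\ln M\}$ points.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:amp} with $\eta=1/(5000A)$. Put $y_\pm=\E_\pm Y$. For each sign, build a random dataset from the following pieces:
\begin{itemize}
\item $M$ gadgets, with independent vectors $n\sim Q_\pm$;
\item $K$ pairs of sites at distance $1$, holding $m-1$ points and one point;
\item $M'=\lfloor M(y_++y_-)/2\rfloor-M$ such pairs at distance $\rho$;
\item one padding site, which brings the total to $N$.
\end{itemize}
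Place the pieces at fixed positions along a line, spaced by at least $100$ times the largest diameter of a piece. Order the array uniformly at random.

Let $Z$ be the total number of points at variable sites. Its mean is $O(M\sigma)$ and is the same for both signs. Its variance is at most $C_1M$. For small $c_A$, the padding has mean at least $0.6N$, and is at least $N/2\ge m$ except with probability $0.01$. When this fails, use an arbitrary dataset.

\emph{The curve.} Call a gadget exceptional if its vector is drawn from $R_\pm$. Except with probability $0.01$, at most $100\gamma M$ gadgets are exceptional. They then have at most $Mh/100$ sites in total, of which at most $M/100$ are variable. Let $Y_1,\dots,Y_M$ be independent with the law of $Y$ under $P_\pm$, coupled to equal the true counts in the other gadgets. By Chebyshev's inequality, $|\sum Y_i-My_\pm|\le Mh/100$ except with probability $0.01$. Our family consists of the datasets for which these three events hold. Together they have probability at least $0.97$.

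For such a dataset, $k$ equals a constant $k_0$ on $[0,1)$ and a constant $k_1$ on $[1,\rho)$. Put $k_2=k(\rho)$. Below radius $1$, a cluster is a site with at least $m$ points. So $k_0\le1+M/100<1+K+M\le k_1$. At radius $\rho$ there is no noise. Every point that becomes core later is therefore joined to an existing cluster, and $k$ is non-increasing on $[\rho,\infty)$. Hence $k$ is unimodal, with $k^*=\max\{k_1,k_2\}$. Furthermore,
\[
|k_1-(1+K+My_\pm)|\le\frac{2Mh}{100},\qquad|k_2-(1+K+M+M')|\le\frac{Mh}{100}.
\]
This gives the bounds on $k^*$, and also
\[
\pm(k_1-k_2)\ge\frac{Mh}{12}-\frac{3Mh}{100}-1>\frac{Mh}{20}.
\]
So every $(Mh/20)$-mode is below $\rho$ for the sign $+$, and at least $\rho$ for the sign $-$. A correct algorithm outputs a radius below $\rho$ with probability above $0.64$ in the first case, and below $0.36$ in the second.

\emph{The observations.} Let $\alpha=c_2\min\{1,q/\ln M\}$ for a small constant $c_2\le c_1$. We choose $c_A$ after $c_2$, so that $\alpha N\ge100$ and $c_A\le c_2/100$. Suppose that an algorithm reads at most $\alpha N/100$ points. The array is in random order, so it sees a uniform sample without replacement. It can thus be simulated from the multiset of points in an $\alpha$-sample, unless that sample is too small. By Chebyshev's inequality, this has probability at most $0.02$.

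The multiset is determined by the sampled counts at the sites. We first remove the dependence of the padding count on $Z$. For $t\ge N/2$, unimodality of the binomial law gives
\[
\mathrm{TV}\big(\Bin(t,\alpha),\Bin(t+1,\alpha)\big)=\alpha\max_j\Pr[\Bin(t,\alpha)=j]=O(\sqrt{\alpha/N}).
\]
So we may draw the sampled padding count independently, as if $Z$ were $\lfloor\E Z\rfloor$. The cost in total variation is at most $0.01+O(\sqrt{\alpha M/N})\le0.02$.

After this change, the two signs differ only at the variable sites. Their distance is at most $Me^{-c_1q/\alpha}\le0.01$ for small $c_2$. The output laws of the algorithm are thus within $2(0.02+0.02)+0.01=0.09$ of each other, so it is not correct.\qed
\end{proof}

\subsection{Lower Bounds}

We begin with the simplest gadget, in which one hidden point joins $h$ clusters.

\begin{theorem}\label{thm:hub}
There is an absolute constant $c>0$ such that the following holds for $m\ge2$, $1\le\Delta\le cN/m$ and $7\le\kappa\le N$. Finding a $\Delta$-mode with probability $2/3$ requires reading $\Omega(N/\ln(2N/\kappa))$ points, even for Euclidean datasets of dimension $O(\log\kappa)$ with hubness at most $\kappa$ and a unimodal curve. For datasets on the line with a unimodal curve, it requires $\Omega(N/\ln N)$ points.
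\end{theorem}
\begin{proof}
Let $D=\lceil13\ln h\rceil$ and $\rho=1.1$. Choose unit vectors $e_1,\dots,e_h$, each at distance exactly $\rho$ from the set of earlier ones. This is possible for the following reason. The unit vectors within $\rho$ of $e_i$ form the cap $\langle x,e_i\rangle\ge0.395$, whose normalized area is at most $e^{-0.395^2D/2}\le1/h$~\cite{ball}. So fewer than $h$ caps do not cover the sphere, and by connectedness their union has a boundary point.

Put $m-1$ points at each $e_i$, one point at each $2e_i$, and a variable site at the origin. All distances between sites are $1$ or at least $\rho$, and all points are core at radius $1$. Let the origin be empty under $P_+$ and hold one point under $P_-$. Then $Y=h$ and $Y=1$, respectively. At radius $\rho$ the $e_i$ are connected. This is an $(h,1)$-gadget of size $hm+1$, with $A=3$.

Apply Lemma~\ref{lem:red} with $K=0$ and
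\[
h=\min\Big\{\Big\lfloor\frac{\kappa-3}2\Big\rfloor,\Big\lfloor\frac{c_AN}{2\cdot10^6m}\Big\rfloor\Big\},\qquad
M=\Big\lfloor\frac{c_AN}{2hm}\Big\rfloor.
\]
For small $c$ we have $h\ge2$, $M\ge10^6$ and $Mh/20\ge\Delta$. Also $M=O(N/\kappa)$, so $\ln M=O(\ln(2N/\kappa))$.

It remains to bound the hubness. A set $U$ as in its definition has at most one point per site, and any two of its points subtend an angle above $60^\circ$ at $y$. So $U$ has at most $2h+1$ points in the piece containing $y$, and at most one on each side of that piece. The hubness is at most $2h+3\le\kappa$.

On the line, use $h=2$, $e_1=1$, $e_2=-1$ and $\rho=2$.\qed
\end{proof}

Taking $\kappa=N$ shows that, already in dimension $O(\log N)$, no sub-linear estimator works for all datasets. For fixed $m$ and small fixed $\Delta/N$, one exists if and only if $\kappa=o(N)$.

The dependence on $\Delta$ needs a gadget whose number of matching moments is proportional to its size. We use the following known facts. For a function $F$ from a Boolean cube to $\{-1,1\}$, let $\widetilde\deg F$ be the least degree of a real polynomial that is within $1/3$ of $F$ everywhere on the cube.
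\begin{itemize}
\item The majority of $t$ bits has $\widetilde\deg=\Omega(t)$~\cite{paturi}.
\item The product of $r$ copies of $F$ on disjoint inputs has $\widetilde\deg=\Omega(r\,\widetilde\deg F)$~\cite{sherstov}.
\item If $\widetilde\deg F=q\ge1$, there is $\phi$ with $\sum|\phi|=1$ and $\sum\phi F>1/3$ that is orthogonal to all polynomials of degree less than $q$. This is linear programming duality; see~\cite[Theorem~2.4]{sherstov}.
\end{itemize}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds for $m\ge2$, $1\le\Delta\le cN/m$ and integers $0\le K\le N/(4m)$. Finding a $\Delta$-mode with probability $2/3$ requires reading
\[
\Omega\Big(\min\Big\{N,\ \frac{N^2}{\Delta\ln N}\Big\}\Big)
\]
points, even for datasets in Euclidean $\R^3$ with $O(\log N)$-bit integer coordinates, a unimodal curve, and $k^*=K+\Theta(\Delta)$.
\end{theorem}
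\begin{proof}
\emph{Sites.} Let $r\ge2$ be even and $\rho=\sqrt2$. We use these sites of $\mathbb Z^3$.
\begin{itemize}
\item At each height $4i$, $0\le i\le r$, there are two \emph{bars}, with labels $a\in\{0,2\}$. Bar $a$ is $\{0,1,2\}\times\{a\}\times\{4i\}$ for even $i$, and $\{a\}\times\{0,1,2\}\times\{4i\}$ for odd $i$.
\item For each level $0\le i<r$ and each $(x,y)\in\{0,2\}^2$, there is a \emph{column} $\{(x,y)\}\times\{4i+1,4i+2,4i+3\}$. It is \emph{straight} if $x=y$ and \emph{crossed} otherwise. Its middle site is variable.
\item For $a\in\{0,2\}$, a \emph{return path} consists of $(3,a,0)$, $(3,a,4r)$, and $(4,a,z)$ for $0\le z\le4r$.
\item Two further sites are $(5,0,0)$ and $(5,1,0)$.
\end{itemize}
Straight columns join bars with equal labels, and crossed columns join bars with different labels. Each return path joins the top and bottom bars with its label.

\emph{Numbers of points.} Put $\theta=\lfloor m/2\rfloor$. The lower site of each column holds one point, and its upper site holds $\max\{1,m-\theta-1\}$ points. Every site outside the columns holds $m-1$ points. At radius $1$ all points at fixed sites are core, so there is no noise. The middle site of a column contains a core point exactly when it holds at least $\theta$ points. We then call the column \emph{open}.

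Let $\xi=(\xi_0,\dots,\xi_{r-1})$, where $\xi_i\in\{0,1\}^{2\theta-1}$ has $|\xi_i|$ ones. At level $i$, put $|\xi_i|$ points in the middle of each crossed column, and $2\theta-1-|\xi_i|$ in the middle of each straight column. No site has more than $m-1$ points, and $|n|=2r(2\theta-1)$.

If most bits of $\xi_i$ are ones, exactly the crossed columns of level $i$ are open. Otherwise exactly the straight ones are. The open columns, bars and return paths form two cycles if the number of crossed levels is even, and one cycle if it is odd. All other core points are attached to these cycles. Thus $Y=(3+F(\xi))/2$, where $F$ is the product of $r$ majorities with values $\pm1$. At radius $\sqrt2$, the sites $(5,1,0)$ and $(4,2,0)$ join the two return paths, and one cluster remains.

\emph{The two distributions.} By the facts above, $q=\widetilde\deg F=\Omega(rm)$. Take the corresponding $\phi$. It is orthogonal to constants, so $2\phi^+$ and $2\phi^-$ are probability distributions for $\xi$. Let $P_\pm$ be the resulting laws of $n$. Since $n$ is an affine function of $\xi$, their moments of degree less than $q$ agree. Also $\E_+Y-\E_-Y=\sum\phi F>1/3$. There are $O(r)$ sites, so this is a $(2,q)$-gadget of size $\sigma=C_2rm$, with absolute constants $A$ and $C_2$.

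Take $M=\max\{10^6,\lceil10\Delta\rceil\}=\Theta(\Delta)$, and let $r$ be the largest even integer with $M\sigma\le c_AN$. For small $c$ we have $r\ge2$, and hence $q=\Omega(N/\Delta)$. The pieces in Lemma~\ref{lem:red} can be placed at integer coordinates bounded by a polynomial in $N$. That lemma now gives the theorem.\qed
\end{proof}

For $K=0$, these datasets have $M\le k^*\le4M$, and the proof rules out $(M/10)$-modes. So finding a radius with $k(\eps)\ge0.975k^*$ already requires $\Omega(\min\{N,N^2/(k^*\ln N)\})$ points. Other values of $K$ give the dependence on $\delta$ in Theorem~\ref{thm:reads}. Reading a point takes at least one step, so the running time in Theorem~\ref{thm:time} is optimal for $D\ge3$ and $\Delta\le cN/m$.

\section{Conclusion}

The cluster-count curve of DBSCAN can be estimated from a sub-sample that is too sparse to show the clusters themselves. In fixed dimension $D\ge3$, this gives a sub-linear estimator for the mode when there are $o(\log N)$ data points per cluster. With more points per cluster there is none in the worst case, even for unimodal curves. In high dimension, the additional obstacle is hubness.

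Three questions remain open: \textbf{1.}~the optimal dependence on $\Delta$ in dimensions one and two, \textbf{2.}~whether the factor $\Gamma$ is needed when $MinPts$ and the dimension grow together, and \textbf{3.}~whether better weights make the method useful at practical dataset sizes.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:amp}}

We identify a signed measure on vectors $n$ with its generating function $g(w)=\sum_ng_nw^n$, and put $\|g\|=\sum|g_n|$. This norm is submultiplicative. The map $\mathcal T_\alpha$ substitutes $1-\alpha+\alpha w_i$ for each $w_i$. It preserves products and does not increase the norm. We first find a small perturbation of $w-1$ that is almost invisible to sampling.

\begin{lemma}\label{lem:flat}
For every $\beta>0$ there are $t>0$ and a real power series $\psi(w)=(w-1)+b(w)$ such that $\|b\|\le\beta$, $\sum n^2|\psi_n|<\infty$, $\psi(1)=\psi'(1)=0$, and $\|\mathcal T_\alpha\psi\|\le10e^{-t/(2\alpha)}$ for all $0<\alpha\le1$.
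\end{lemma}
\begin{proof}
The map $u=1/(1-w)$ takes the unit disc to the half-plane $\re u>1/2$, and $d/dw=u^2\,d/du$. Let $G(v)=e^{-v}(1+v)^{-5}$. For $\re v\ge0$ we have $|G(v)|\le e^{-\re v}$ and $|vG'(v)|\le6e^{-\re v}$. Define
\[
\psi(w)=(w-1)G(tu)=-G(tu)/u.
\]
For $0\le i\le3$, its $i$th derivative in $w$ is $O_t(|u|^{2i-6})$. Thus $\psi(1)=\psi'(1)=0$, and $\psi'''$ is bounded. By Parseval's identity $\sum n^6\psi_n^2<\infty$, so $\sum n^2|\psi_n|<\infty$ by Cauchy--Schwarz. The same two facts give, for any analytic $g$ with bounded derivative,
\begin{equation}\label{eq:wiener}
\|g\|\le|g(0)|+\frac\pi{\sqrt6}\|g'\|_{L^2},
\end{equation}
where $L^2$ refers to normalized length on the unit circle.

Now $b(0)=1-G(t)$ and $b'(w)=G(tu)-1-tuG'(tu)$. The latter is bounded by $8$, and tends to $0$ as $t\to0$ at every $w\ne1$. By dominated convergence and~\eqref{eq:wiener}, $\|b\|\le\beta$ for small $t$.

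Finally, $\mathcal T_\alpha$ replaces $u$ by $u/\alpha$. With $v=tu/\alpha$, the derivative of $\mathcal T_\alpha\psi$ is $\alpha(G(v)-vG'(v))$, which has modulus at most $7e^{-t/(2\alpha)}$. Its value at $w=0$ satisfies $|(\mathcal T_\alpha\psi)(0)|\le e^{-t/\alpha}$. The last claim follows from~\eqref{eq:wiener}.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:amp}]
Choose $\beta>0$ with $4^A\sqrt{3\beta}\le\eta/4$, and take $\psi$, $b$ and $t$ from Lemma~\ref{lem:flat}. Then $\|b\|\le\beta\le1$ and $\|\psi\|\le3$. Constants below depend only on $A$ and $\eta$.

Expand $g=P_+-P_-$ in products of factors $w_i-1$. The coefficient of $\prod(w_i-1)^{a_i}$ is the difference between the two expectations of $\prod\binom{n_i}{a_i}$. So each product that occurs has between $q$ and $Aq$ factors. The absolute values of the coefficients sum to at most $2\cdot2^{Aq}$.

Replace every factor $w_i-1$ by $\psi(w_i)-b(w_i)$, and expand again. The absolute values of the coefficients now sum to at most $2\cdot4^{Aq}$. Let $\Psi$ be the sum of the terms with at least $q/2$ factors $\psi$. By Lemma~\ref{lem:flat}, for all $\alpha$ below a constant,
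\begin{equation}\label{eq:kept}
\|\mathcal T_\alpha\Psi\|\le2\cdot4^{Aq}\big(10e^{-t/(2\alpha)}\big)^{q/2}\le e^{-tq/(8\alpha)}.
\end{equation}
Every term of $\Psi$ has a factor $\psi$, so $\Psi$ and its gradient vanish at $(1,\dots,1)$.

Each omitted term has fewer than $q/2$ factors $\psi$, and more than $q/2$ factors $b$. Hence $V=\Psi-g$ satisfies
\[
\|V\|\le2\cdot4^{Aq}(3\beta)^{q/2}\le\eta2^{-q}.
\]
To bound its second moment, apply $(l_1+\dots+l_p)^2\le p\sum l_i^2$ to the exponents contributed by the $p\le Aq$ factors of a term. In each resulting summand, the norm of one factor is replaced by its second moment, which is a constant. Therefore $\sum|n|^2|V_n|=O(q^22^{-q})=O(1)$.

Both $g$ and $\Psi$ have total mass zero. So $V=\tau(R_+-R_-)$, where $\tau=\|V\|/2$ and $R_\pm$ are the normalized positive and negative parts of $V$. (If $V=0$, take $R_\pm=P_\pm$.) Set
\[
Q_\pm=\frac{P_\pm+\tau R_\pm}{1+\tau},\qquad\gamma=\frac\tau{1+\tau}\le\eta2^{-q}.
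\]
Then $Q_+-Q_-=\Psi/(1+\tau)$. The means agree because the gradient of $\Psi$ vanishes at $(1,\dots,1)$, and~\eqref{eq:kept} gives the bound on total variation. Finally, under $Q_\pm$,
\[
\E(|n|-n_0)^2\le1+\gamma n_0^2+\sum_n|n|^2|V_n|=O(1),
\]
since $n_0\le Aq$.\qed
\end{proof}

\end{document}
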